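\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\CS}{\mathcal{CS}}
\newcommand{\fad}{\widehat f_{\mathrm{ad}}}
\newcommand{\fst}{\widehat f_{\mathrm{str}}}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{Example}{Example}

\title{\bf Minimax Rates for Deep Neural Network Regression with Spatially Dependent Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a compositional mean function by deep ReLU networks when the errors form a Gaussian random field and the covariates vary arbitrarily with location. Let $\alpha$ be the ratio of intrinsic smoothness to intrinsic dimension, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the error covariance. We prove that a least squares network, tuned with no knowledge of the covariance, has risk at most a constant times $\inf_k\{k^{-2\alpha}+(\lambda_1+\dots+\lambda_k)/n\}$. There is no logarithmic factor, and the rate is optimal for every spectrum. This result replaces the bound of Li, Zhu, Ives, Radeloff and Wang (2023), which we show to be polynomially too large in some cases and invalid in others. It also gives a necessary and sufficient condition for consistency. At irregularly placed sites a stratified network estimator can be polynomially faster still. For Mat\'ern and long-range dependent fields, we show that this estimator is minimax up to logarithms for every configuration of sites. For Mat\'ern fields the rate is, up to a logarithm, the Schatten norm of order $2\alpha+1$ of the covariance divided by $n$, and we find the exact rate for a class of models with a smooth link.
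\end{abstract}

\section{Introduction}

Spatial observations are correlated, and they are often collected at sites that are dense in some regions and sparse in others. Both features reduce the information available about the effect of covariates on a response. This paper quantifies that reduction for deep neural network (DNN) estimators and proves corresponding lower bounds for all estimators.

For independent data, DNN estimators of compositional functions converge at rates governed by an intrinsic smoothness and an intrinsic dimension \citep{BK,SH}. \citet{Li} carried this theory over to Gaussian random field errors. Their main theorem imposes no condition on the covariates or on the covariance matrix $\Gamma_n$ of the field. It multiplies the usual variance term by $1+\tr(\Gamma_n^2)/n$ and carries a factor $\log^3n$. No lower bound is given. The later network theory known to us restricts the dependence. \citet{ZD} prove consistency and error bounds for generalized least squares with one hidden layer, assuming that the eigenvalues of the error covariance are bounded above and below. \citet{Li26} treats repeated measurements on independent units. Neither setting includes long-range dependent fields or arbitrarily crowded sites in a continuous field.

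The classical literature gives sharp answers for particular designs. For an equispaced scalar covariate and long-memory errors, minimax rates are due to \citet{HH} and \citet{Wang}. For independent and identically distributed covariates, \citet{Yang} showed that dependence matters only through the difficulty of estimating the overall mean. Spatial covariates, however, may vary on the same scales as the errors. The closest general inequality that we know is that of \citet{CDM}, for selection among linear models with an arbitrary Gaussian covariance. There, the variance of a $k$-dimensional model is bounded by the sum of the $k$ largest eigenvalues, but the logarithm of the number of models is multiplied by the largest eigenvalue. For a network class the second term is the important one, and it gives a suboptimal rate under long-range dependence.

We obtain four results in the model of \citet{Li}. First, a nonlinear class of entropy $k$ costs only the sum of the $k$ largest eigenvalues. The resulting DNN rate has no logarithmic factor, is attained without knowing the covariance, and is optimal for every spectrum. Second, the bound of \citet{Li} does not hold as stated, and we give the sharp bound in terms of $\tr(\Gamma_n^2)$. For fields of bounded variance, consistency for all covariates is possible exactly when $\tr(\Gamma_n^2)=o(n^2)$. Third, for a given Mat\'ern or long-range dependent field at arbitrary given sites, we find the minimax rate up to logarithms, in terms of the numbers of sites in dyadic cubes. It can be polynomially smaller than any bound that is valid for all covariances with the same spectrum. Fourth, we identify two cases in which this rate is exact: evenly spread sites, and Mat\'ern fields at arbitrary sites when the mean is a smooth link of univariate components.

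Section \ref{sec:model} describes the model and the networks. Section \ref{sec:theory} gives the tuning procedures and the theorems. Section \ref{sec:examples} works out three examples, including the comparison with \citet{Li}, and Section \ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Model and Estimator}\label{sec:model}

We begin with the assumptions and then specify the network classes.

\subsection{Model Setup}

At sites $\bm s_1,\dots,\bm s_n$ we observe $\bm x_i=\bm x(\bm s_i)\in[0,1]^d$ and
\begin{equation}\label{eq:model}
y_i=f_0(\bm x_i)+e_1(\bm s_i)+e_2(\bm s_i).
\end{equation}
Here $e_1$ is a centered Gaussian field with covariance function $\gamma$, and $e_2$ is Gaussian white noise with fixed variance $\sigma^2>0$. The processes $\bm x,e_1,e_2$ are independent, and $\bm x$ may be deterministic. Write
\[
\Gamma_n=[\gamma(\bm s_i,\bm s_{i'})]_{i,i'\le n},\qquad \Sigma=\Gamma_n+\sigma^2I,\qquad
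\Lambda(t)=\sum_{j\le\lceil t\rceil\wedge n}\lambda_j ,
\]
where $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $\Sigma$. We use the function class of \citet{SH} and \citet{Li}.

\begin{assumption}\label{as:comp}
The mean function is $f_0=\bm g_{L_*}\circ\dots\circ\bm g_0$, where $\bm g_i:[a_i,b_i]^{r_i}\to[a_{i+1},b_{i+1}]^{r_{i+1}}$, $a_i<b_i$, $[a_0,b_0]=[0,1]$, $r_0=d$ and $r_{L_*+1}=1$. Each component of $\bm g_i$ depends on at most $\tilde r_i$ variables, $1\le\tilde r_i\le r_i$, and is $(\beta_i,C_i)$-H\"older smooth (Definition \ref{def:holder}).
\end{assumption}

Denote this class by $\CS$. Let $\beta_i^*=\beta_i\prod_{l>i}(\beta_l\wedge1)$, and let $i^*$ minimize $\beta_i^*/\tilde r_i$. The intrinsic smoothness and dimension are $\beta^*=\beta^*_{i^*}$ and $r^*=\tilde r_{i^*}$. Put
\[
\alpha=\beta^*/r^*,\qquad \mu=2\alpha+1,\qquad \theta=2\alpha/\mu ,
\]
so that $n^{-\theta}$ is the usual rate for independent errors. The risk and the minimax risk are
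\[
R_n(\widehat f,f_0)=\E\Big[\frac1n\sum_{i=1}^n\{\widehat f(\bm x_i)-f_0(\bm x_i)\}^2\Big],\qquad
\cR_n(\Gamma_n)=\sup_{\bm x_1,\dots,\bm x_n}\ \inf_{\widehat f}\ \sup_{f_0\in\CS}R_n(\widehat f,f_0).
\]
The infimum runs over all estimators, including those that use $\Sigma$. Thus $\cR_n(\Gamma_n)$ is the smallest risk bound that can hold without conditions on the covariates.

The next assumption is used only for lower bounds.

\begin{assumption}\label{as:lower}
We have $r^*\le\min_{i\le i^*}r_i$, and $|a_{i+1}|,|b_{i+1}|\le C_i$ for $0\le i\le L_*$.
\end{assumption}

The first part says that no narrower layer precedes the hardest layer. A condition of this kind also appears in Theorem 3 of \citet{SH}, and ours holds automatically if $r^*=1$ or $i^*=0$. The second part makes the ranges compatible with the H\"older radii.

Theorems \ref{thm:oracle} and \ref{thm:main} allow any covariance. Theorems \ref{thm:sites} and \ref{thm:matern} concern the following family.

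\begin{assumption}\label{as:field}
The sites are arbitrary points of $\R^q$, and $\gamma(\bm s,\bm s')=\int e^{\mathrm i\xi^\top(\bm s-\bm s')}\psi(\xi)\,d\xi$, where, for some $0<\kappa\le q$ and $\nu>0$,
\[
\psi(\xi)\asymp|\xi|^{\kappa-q}(1+|\xi|)^{-\kappa-2\nu}.
\]
\end{assumption}

The case $\kappa=q$ contains the Mat\'ern covariances, among them the exponential one. The case $\kappa<q$ is long-range dependent and contains $(1+|\bm s-\bm s'|)^{-\kappa}$. A range parameter, even one depending on $n$, can be absorbed by rescaling the sites.

Under Assumption \ref{as:field}, set $\cL=\{0\}$ if $\kappa=q$ and $\cL=\{0,1,2,\dots\}$ if $\kappa<q$. The cubes of level $l$ are $2^l(\bm z+[0,1)^q)$, $\bm z\in\Z^q$. Rank the nonempty ones by their numbers of sites, $n_{l,1}\ge n_{l,2}\ge\cdots$, breaking ties arbitrarily, and continue this sequence by zeros. Define
\begin{equation}\label{eq:u}
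w_l=2^{-\kappa l},\qquad u_{l,j}=\min\{w_l,(w_l/j)^\theta\}.
\end{equation}

\subsection{Deep Neural Network (DNN) Estimator}

Let $\cF(L,\bm p,\tau,F)$ be the class of \citet{SH}. It consists of the ReLU networks on $[0,1]^d$ with $L$ hidden layers, widths $\bm p=(d,p_1,\dots,p_L,1)$, at most $\tau$ nonzero weights and biases, each in $[-1,1]$, and sup-norm at most $F$. We fix a finite $F\ge|a_{L_*+1}|\vee|b_{L_*+1}|$. For an integer $k\ge1$, let
\[
\cF_k=\cF\big(L_k,(d,N_0,\dots,N_0,1),\tau_k,F\big),\quad
L_k=L_0\lceil\sqrt k\rceil,\quad \tau_k=(L_k+1)N_0(N_0+1).
\]
Lemma \ref{lem:approx}, a consequence of an approximation theorem of \citet{Nagler}, supplies constants $N_0\ge d$, $L_0$ and $A\ge1$ such that every $f_0\in\CS$ is within $Ak^{-\alpha}$ of an element of $\cF_k$ in sup-norm.

Let $Q_n(f)=n^{-1}\sum_i\{y_i-f(\bm x_i)\}^2$. By a \emph{fit of size $k$} we mean an estimator $\widehat f_k\in\cF_k$ with $Q_n(\widehat f_k)\le\inf_{\cF_k}Q_n+k^{-2\alpha}$. For an arbitrary estimator $\widehat f$ with values in a class $\cF$, the optimization error is $\Delta_n(\widehat f)=\E[Q_n(\widehat f)-\inf_{\cF}Q_n]$.

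\section{Computation and Theoretical Results}\label{sec:theory}

We give two ways of choosing network sizes and then state their guarantees.

\subsection{Computational Aspects}

The first procedure uses no information about the covariance or the sites. Compute fits of size $2^j$ for $0\le j\le J=\lceil\log_2n\rceil$. With $\|\cdot\|_n$ denoting the empirical $L_2$ norm, set
\begin{equation}\label{eq:rule}
\widehat\jmath=\max\big\{j\le J:\ \|\widehat f_{2^j}-\widehat f_{2^i}\|_n\le10A2^{-\alpha i}\text{ for all }0\le i\le j\big\},\qquad
\fad=\widehat f_{2^{\widehat\jmath}}.
\end{equation}
This is the method of \citet{Lepski} with the roles of bias and variance exchanged: the bias bound is known and the variance is not. \citet{JOR} use a similar device for an unknown contamination level.

The second procedure applies under Assumption \ref{as:field} and uses the sites and $\kappa$. Let $j_l(i)$ be the rank of the level-$l$ cube containing $\bm s_i$. Define scores and strata by
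\begin{equation}\label{eq:strata}
\epsilon_i=\max_{l\in\cL}u_{l,j_l(i)},\qquad
S_m=\{i:\ 2^{-2\alpha(m+1)}<\epsilon_i\le2^{-2\alpha m}\},\quad m\ge0.
\end{equation}
Since $n^{-\theta}\le\epsilon_i\le1$, the strata partition the sample and $O(\log(en))$ of them are nonempty. On each nonempty $S_m$, compute a fit of size $2^m$ from the observations in $S_m$ alone, and call its fitted values $\widetilde y_i$, $i\in S_m$. Crowded regions thus receive smaller networks. Finally, let $\fst$ be a fit of size $n$ to the pairs $(\bm x_i,\widetilde y_i)$, $i\le n$. Both procedures use only unweighted least squares, and neither inverts a covariance matrix.

\subsection{Theoretical Results}

Implied constants may depend on the parameters of $\CS$, on $F$ and $\sigma$, and on the constants of Assumption \ref{as:field} when it is imposed. They do not otherwise depend on the covariance, and they never depend on $n$, the sites or the covariates.

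We start with an oracle inequality that holds for any architecture.

\begin{theorem}\label{thm:oracle}
Let $\delta,\varepsilon\in(0,1]$ and $H=(\tau+1)\log\{2\delta^{-1}(L+1)\prod_{l=0}^{L+1}(p_l+1)^2\}$. For every bounded $f_0$, every $\Gamma_n$ and every estimator $\widehat f\in\cF(L,\bm p,\tau,F)$,
\[
R_n(\widehat f,f_0)\le(1+\varepsilon)\Big\{\inf_{f\in\cF(L,\bm p,\tau,F)}\|f-f_0\|_\infty^2+\Delta_n(\widehat f)\Big\}
+\frac C\varepsilon\Big\{\frac{\Lambda(H)}n+\delta^2\Big\},
\]
where $C$ is a universal constant.
\end{theorem}

The proof pays in full for the noise in the $\lceil H\rceil$ leading eigendirections and uses entropy only in the remaining directions, where the variance is at most $\Lambda(H)/H$. Balancing this cost against the approximation error leads to
\[
\varrho_n=1\wedge\inf_{k\ge1}\Big\{k^{-2\alpha}+\frac{\Lambda(k)}n\Big\},
\]
where $k$ ranges over the integers. The following is our main theorem.

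\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{as:comp} holds, and let $\Gamma_n$ be any covariance matrix.
\begin{enumerate}
\item[(i)] Every estimator $\widehat f\in\cF_k$ satisfies $R_n(\widehat f,f_0)\lesssim k^{-2\alpha}+\Lambda(k)/n+\Delta_n(\widehat f)$.
\item[(ii)] The estimator \eqref{eq:rule} satisfies $R_n(\fad,f_0)\lesssim\varrho_n$.
\item[(iii)] If Assumption \ref{as:lower} also holds, then $\sup_O\cR_n(O\Gamma_nO^\top)\asymp\varrho_n$, where $O$ ranges over the orthogonal matrices.
\end{enumerate}
\end{theorem}

Part (iii) shows that no general bound based on the eigenvalues of $\Gamma_n$ can improve on $\varrho_n$ by more than a constant, at any spectrum and for any estimator. In particular, it determines what can be deduced from $\tr(\Gamma_n^2)$, the quantity used by \citet{Li}.

\begin{corollary}\label{cor:trace}
Let $T_n=\tr(\Gamma_n^2)/n^2$. Under Assumption \ref{as:comp},
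\begin{equation}\label{eq:trace}
R_n(\fad,f_0)\lesssim n^{-\frac{2\beta^*}{2\beta^*+r^*}}+T_n^{\frac{2\beta^*}{4\beta^*+r^*}}.
\end{equation}
Suppose that Assumption \ref{as:lower} also holds. For each value of $T_n$ in $(0,1]$, some $\Gamma_n$ with that value has $\cR_n(\Gamma_n)$ of the order of the right side. Moreover, for every sequence $(\Gamma_n)$ with uniformly bounded diagonal entries,
\[
\cR_n(\Gamma_n)\to0\quad\text{if and only if}\quad\tr(\Gamma_n^2)=o(n^2).
\]
\end{corollary}

Theorem \ref{thm:main}(iii) takes the least favorable eigenvectors. We next keep both the field and the sites fixed. Using \eqref{eq:u}, define
\[
\Psi_n=\frac1n\sum_{l\in\cL}\sum_{j\ge1}n_{l,j}u_{l,j},\qquad
\Psi_n^-=\frac1n\sup_{l\in\cL,\,j\ge1}j\,n_{l,j}u_{l,j}.
\]

\begin{theorem}\label{thm:sites}
Under Assumptions \ref{as:comp}--\ref{as:field}, for every configuration of sites,
\[
\Psi_n^-\ \lesssim\ \cR_n(\Gamma_n)\ \le\ \sup_{\bm x_1,\dots,\bm x_n}\sup_{f_0\in\CS}R_n(\fst,f_0)\ \lesssim\ \Psi_n\ \lesssim\ \Psi_n^-\log^2(en).
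\]
\end{theorem}

For Mat\'ern fields the gap is smaller, and the rate is expressed by the trace of a power of $\Gamma_n$. The appropriate power is $\mu=2\alpha+1$, which equals $2$ only when $\alpha=1/2$.

\begin{theorem}\label{thm:matern}
Suppose that Assumptions \ref{as:comp}--\ref{as:field} hold with $\kappa=q$. For every configuration of sites the following statements hold.
\begin{enumerate}
\item[(i)] $\displaystyle\frac{\{\tr(\Gamma_n^\mu)\}^{1/\mu}}n\lesssim\cR_n(\Gamma_n)\lesssim\Psi_n\lesssim\frac{\{\tr(\Gamma_n^\mu)\}^{1/\mu}}n\{\log(en)\}^\theta$.
\item[(ii)] Let $\CS$ consist of the functions $g(h_1(x_1),\dots,h_d(x_d))$; that is, $L_*=1$, $(r_0,r_1)=(d,d)$ and $(\tilde r_0,\tilde r_1)=(1,d)$. Suppose that $\beta_0$ is not an integer and that $\beta_1\ge1\vee d\beta_0$, so that $\alpha=\beta_0$. There is a constant $d_0(\alpha)$ such that, if $d\ge d_0(\alpha)$,
\[
\cR_n(\Gamma_n)\asymp\Psi_n=\frac1n\sum_{j\ge1}n_{0,j}\,j^{-\theta}.
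\]
\end{enumerate}
\end{theorem}

The logarithm in (i) cannot be dropped in general. Take the class in (ii) and the counts $n_{0,j}=\lceil(K/j)^{1/\mu}\rceil$, $j\le K$. Then $n\asymp K$ and $n\Psi_n\asymp K^{1/\mu}\log K$, whereas $\tr(\Gamma_n^\mu)\asymp K\log K$ by \eqref{eq:schatten} below.

\section{Examples}\label{sec:examples}

We now evaluate the rates in three settings, under Assumptions \ref{as:comp} and \ref{as:lower}. For comparison, Theorem 2 of \citet{Li}, with exact minimization and the best width, asserts the rate
\begin{equation}\label{eq:old}
(T_n+n^{-1})^\theta
\end{equation}
up to logarithmic factors.

\begin{Example}[A common random effect]\label{ex:common}
Let $\Gamma_n=n^{-1/2}\bm1\bm1^\top$. Whatever the covariates, every estimator has maximal risk $\gtrsim n^{-1/2}$.
\end{Example}

This follows from Lemma \ref{lem:assouad}, applied to two constant functions that differ by $cn^{-1/4}$. Here $T_n=1/n$, so the asserted rate \eqref{eq:old} is impossible when $\alpha>1/2$. Theorem \ref{thm:main} gives $n^{-\theta}+n^{-1/2}$. The difficulty lies in the proof of Lemma 1 of \citet{Li}, which uses the inequality $\bm a^\top\Gamma_n\bm a\le\tr(\Gamma_n^2)|\bm a|^2/n$. For $\bm a=\bm1$ its two sides are $n^{3/2}$ and $n$.

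\begin{Example}[Evenly spread sites]\label{ex:regular}
Suppose that Assumption \ref{as:field} holds, and put $b=\kappa/q$. Let the sites lie in $[0,D)^q$ for an integer $D$, and let each of its $V=D^q$ unit cubes contain $\asymp n/V$ sites. Then
\[
\cR_n(\Gamma_n)\asymp\varrho_n\asymp V^{-\frac{2\alpha b}{2\alpha+b}}.
\]
\end{Example}

This is proved in Section \ref{app:examples}. Thus $\fad$ attains the exact minimax rate for the given field without knowing it. The example covers fixed domains, on which uniform consistency is impossible, as well as expanding domains with any sampling density. For $q=1$ and $V=n$, the exponent is the long-memory exponent of \citet{HH} and \citet{Wang}.

Consider the integer lattice ($V=n$) with covariance $(1+|\bm s-\bm s'|)^{-\kappa}$, $\kappa<q$. Up to logarithms, \eqref{eq:old} equals $n^{-\theta\min(2b,1)}$. If $\alpha+b<1/2$, this is polynomially slower than our rate; for $\alpha=b=1/8$ it is $n^{-1/20}$, against $n^{-1/12}$. If $\alpha+b>1/2$, it contradicts our lower bound. Multiplying the entropy by $\lambda_1$ gives the valid rate $n^{-\theta b}$, which is polynomially suboptimal for every $\alpha$.

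\begin{Example}[Clustered sites]\label{ex:cluster}
Let $\gamma$ be a Mat\'ern covariance and $n=\lceil K^{2\alpha+2}\rceil$ for an integer $K$. Suppose that $K$ unit cubes contain $K$ sites each and that every other unit cube contains at most one site. Then
\[
\cR_n(\Gamma_n)\asymp\Psi_n\asymp n^{-\frac{2\alpha}{2\alpha+1}},\qquad\text{whereas}\qquad\varrho_n\gtrsim n^{-\frac{2\alpha}{2\alpha+2}}.
\]
\end{Example}

This is also proved in Section \ref{app:examples}. The stratified estimator attains the rate for independent errors here, although no estimator does so for all covariances with these eigenvalues.

\section{Conclusion}\label{sec:conclusion}

With unrestricted covariates, the cost of spatial dependence for a network of entropy $k$ is the sum of the $k$ largest eigenvalues of the covariance. This gives the optimal rate for every spectrum and the exact condition for consistency. When the strong dependence is confined to a small part of the sample, separate networks on strata of sites give a better rate.

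The results have some limits. At irregular sites a logarithmic gap remains, except in the setting of Theorem \ref{thm:matern}(ii). The lower bounds concern the least favorable covariates, and faster rates are possible for favorable ones \citep{Yang}. Both procedures use the parameters of $\CS$. Finally, we do not prove that a gradient method reaches the optimization accuracy required of a fit.

\section{Appendix}

\subsection{Notation and Definition}

We condition on the covariates throughout. All upper bounds are uniform in them, apart from $\Delta_n$, which enters linearly, so they can be integrated afterwards. A function is identified with its vector of values at $\bm x_1,\dots,\bm x_n$ when convenient. We write $|\cdot|$ for the Euclidean norm or for cardinality, $\langle v,v'\rangle_n=v^\top v'/n$, and $\|v\|_n^2=\langle v,v\rangle_n$. The error vector is $e=y-f_0\sim N(0,\Sigma)$.

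For a positive semidefinite matrix $G$, let $\Lambda(k;G)$ be the sum of its $k$ largest eigenvalues, or its trace if it has fewer than $k$. By Ky Fan's maximum principle, this is the maximum of $\sum_jv_j^\top Gv_j$ over orthonormal systems of at most $k$ vectors. It is therefore subadditive in $G$ and monotone in the semidefinite order $\preceq$. Also $\Lambda(ct)\le\lceil c\rceil\Lambda(t)$. Since $k^{-2\alpha}$ decreases and $\Lambda(k)$ is nondecreasing,
\begin{equation}\label{eq:rholower}
\varrho_n\ge\min\{k^{-2\alpha},\Lambda(k)/n\}\qquad\text{for every integer }k\ge1.
\end{equation}
Taking $k=\lceil n^{1/\mu}\rceil$ and using $\lambda_j\ge\sigma^2$ gives $\varrho_n\gtrsim n^{-\theta}$.

\begin{definition}\label{def:holder}
Let $m=\lceil\beta\rceil-1$. A function on a cube is $(\beta,C)$-H\"older smooth if its partial derivatives of orders $0,\dots,m$ are bounded by $C$, and those of order $m$ are H\"older continuous with exponent $\beta-m$ and constant $C$.
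\end{definition}

\subsection{Proof of Theorem \ref{thm:oracle}}

The theorem follows from a pathwise bound.

\begin{lemma}\label{lem:path}
Let $H\ge1$ and $\delta>0$. Suppose that, for each integer $i\ge0$, the class $\cF$ has a $2^{-i}\delta$-net in sup-norm with at most $e^{(i+1)H}$ elements. Fix $f\in\cF$. There is a random variable $U\ge0$ with $(\E U^4)^{1/2}\le C\Lambda(H)/n$, $C$ universal, such that the following holds. Whenever $g\in\cF$, $\Delta\ge0$ and $Q_n(g)\le Q_n(f)+\Delta$,
\[
\|g-f_0\|_n\le(\|f-f_0\|_n^2+\Delta)^{1/2}+2U+\delta .
\]
\end{lemma}

\begin{proof}
Let $k=\lceil H\rceil\wedge n$, let $P$ be the projection onto $k$ leading eigenvectors of $\Sigma$, and put $e'=(I-P)e$. The Gaussian vector $Pe$ satisfies $\E|Pe|^4\le3\Lambda(H)^2$. For a unit vector $v$, the variance of $v^\top e'$ is at most $\lambda_{k+1}\le\Lambda(H)/H$, where $\lambda_{n+1}=0$.

Denote the nets by $\mathcal N_i$. Let $Z_0$ be the maximum of $|v^\top e'|/|v|$ over $v\in\mathcal N_0-f$, with $0/0=0$. For $i\ge1$, let $Z_i$ be the same maximum over $v\in\mathcal N_i-\mathcal N_{i-1}$. Each $Z_i$ is a maximum of at most $e^{(2i+1)H}$ absolute values of centered Gaussian variables. Integrating the union bound on their tails gives $(\E Z_i^4)^{1/4}\le C\{(2i+1)\Lambda(H)\}^{1/2}$. By Minkowski's inequality,
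\[
U=n^{-1/2}\Big(|Pe|+3\sum_{i\ge0}2^{-i}Z_i\Big)
\]
satisfies the stated moment bound.

Given $g\in\cF$, choose $g_i\in\mathcal N_i$ within $2^{-i}\delta$ of $g$. Then $g-f=(g_0-f)+\sum_{i\ge1}(g_i-g_{i-1})$ and $\|g_i-g_{i-1}\|_n\le3\cdot2^{-i}\delta$. Hence
\[
\sqrt n\,\langle e,g-f\rangle_n\le|Pe|\,\|g-f\|_n+Z_0(\|g-f\|_n+\delta)+3\delta\sum_{i\ge1}2^{-i}Z_i,
\]
and so $\langle e,g-f\rangle_n\le U(\|g-f\|_n+\delta)$.

Put $X=\|g-f_0\|_n$ and $B=\|f-f_0\|_n$. Expanding the squares in $Q_n(g)\le Q_n(f)+\Delta$ yields
\[
X^2\le B^2+2\langle e,g-f\rangle_n+\Delta\le B^2+2U(X+B+\delta)+\Delta .
\]
Thus $(X-U)^2\le(B+U+\delta)^2+\Delta$. The triangle inequality in $\R^2$ now gives $X-U\le(B^2+\Delta)^{1/2}+U+\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Lemma 5 of \citet{SH} states that, for every $\delta'>0$, the logarithm of the sup-norm $\delta'$-covering number of $\cF(L,\bm p,\tau,\infty)$ is at most
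\[
(\tau+1)\log\Big\{\frac{2(L+1)}{\delta'}\prod_{l=0}^{L+1}(p_l+1)^2\Big\}.
\]
At $\delta'=2^{-i}\delta$ this equals $H+i(\tau+1)\log2\le(i+1)H$. Apply Lemma \ref{lem:path} with $g=\widehat f$ and $\Delta=Q_n(\widehat f)-\inf Q_n$. Square the result, using $(a+b)^2\le(1+\varepsilon)a^2+(1+\varepsilon^{-1})b^2$. Then take expectations and the infimum over $f$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We need one approximation lemma and two lemmas for lower bounds. The first is the extension to compositions suggested in the discussion of \citet{Nagler}.

\begin{lemma}\label{lem:approx}
There are constants $N_0,L_0,A$, depending only on $\CS$, such that for all $k\ge1$ and $f_0\in\CS$ some $f\in\cF_k$ satisfies $\|f-f_0\|_\infty\le Ak^{-\alpha}$.
\end{lemma}

\begin{proof}
Theorem 3.1 of \citet{Nagler}, with its width parameter set to $2$, states the following. For $\beta>0$ and $r\ge1$ there are constants $A',C'$ such that, for every integer $m\ge1$, each function in the unit $\beta$-H\"older ball on $[0,1]^r$ is uniformly within $C'm^{-2\beta/r}$ of a ReLU network of width at most $2A'$ and depth $A'm$. All parameters of this network, including an output bias, lie in $[-1,1]$.

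Take $m=\lceil\sqrt k\rceil$. Apply this result to each component of $\bm g_i$, after fixed affine rescalings of its arguments and its value, and clip the output to $[a_{i+1},b_{i+1}]$. This gives maps $\widetilde{\bm g}_i$, with the same domains and target cubes as $\bm g_i$, whose uniform errors are $O(k^{-\beta_i/\tilde r_i})$.

The rescalings, output biases and clippings need only a bounded number of additional units and layers with parameters in $[-1,1]$. Indeed, $t=t_+-(-t)_+$, a unit with zero weights can output the constant $1$, and a fixed large factor is obtained by adding copies of a unit. Hence $f=\widetilde{\bm g}_{L_*}\circ\dots\circ\widetilde{\bm g}_0$ has bounded width, depth $O(m)$ and $\|f\|_\infty\le F$. After padding with idle units and identity layers, it lies in $\cF_k$ for suitable $N_0$ and $L_0$.

Let $E_i$ be the uniform error of the composition through layer $i$, with $E_{-1}=0$. Since $\bm g_i$ is H\"older continuous with exponent $\beta_i\wedge1$, we have $E_i\lesssim E_{i-1}^{\beta_i\wedge1}+k^{-\beta_i/\tilde r_i}$. By induction, $E_{L_*}\lesssim\sum_ik^{-\beta_i^*/\tilde r_i}\lesssim k^{-\alpha}$.
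\end{proof}

The next lemma is Assouad's argument.

\begin{lemma}\label{lem:assouad}
Let $\phi_1,\dots,\phi_k\in\R^n$ have disjoint supports and satisfy $\phi_j^\top\Sigma^{-1}\phi_j\le1$. Suppose that, at given covariates, functions $f_\omega\in\CS$, $\omega\in\{0,1\}^k$, have value vectors $z_0\bm1+\sum_j\omega_j\phi_j$. Then every estimator satisfies $\max_\omega R_n(\widehat f,f_\omega)\ge\frac18\sum_j\|\phi_j\|_n^2$.
\end{lemma}

\begin{proof}
Consider two values of $\omega$ that differ only in coordinate $j$. The Kullback--Leibler divergence between the two laws of $y$ is at most $1/2$, so their total variation distance is at most $1/2$. For any estimate, the two losses restricted to the support of $\phi_j$ add up to at least $\|\phi_j\|_n^2/2$. The average of the two restricted risks is therefore at least $\|\phi_j\|_n^2/8$. Average over the other coordinates and sum over $j$.
\end{proof}

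Because the covariates are unrestricted, vectors of any shape can be realized in Lemma \ref{lem:assouad}, subject to one constraint on their heights. The passage through the layers below follows the proof of Theorem 3 of \citet{SH}.

\begin{lemma}\label{lem:embed}
Suppose that Assumption \ref{as:lower} holds, and let $K\ge1$. If $\phi_1,\dots,\phi_k\in\R^n$ have disjoint supports and
\[
\sum_j\|\phi_j\|_\infty^{1/\alpha}\le K,\qquad\max_j\phi_j^\top\Sigma^{-1}\phi_j\le K,
\]
then $\cR_n(\Gamma_n)\ge c\sum_j\|\phi_j\|_n^2$, where $c>0$ depends only on $K$ and $\CS$.
\end{lemma}

\begin{proof}
Discard zero vectors and multiply the others by a constant, so that we may take $K=1$. Write $r=r^*$, $\beta=\beta_{i^*}$ and $B=\beta^*/\beta$. Let $\ell_j$ be the largest integer power of $2$ not exceeding $\|\phi_j\|_\infty^{1/\beta^*}$. Then $\sum_j\ell_j^r\le1$. Placing cubes in decreasing order of size, we obtain dyadic cubes $\bm z_j+\ell_j[0,1]^r\subset[0,1]^r$ with disjoint interiors.

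Fix $\zeta\in C_c^\infty((0,1)^r)$ with range $[-1,1]$, extend it by zero, and put
\[
h_\omega(\bm z)=\sum_j\omega_j\ell_j^\beta\,\zeta\big((\bm z-\bm z_j)/\ell_j\big).
\]
By scaling, the summands have uniformly bounded $\beta$-H\"older norms. Any two points meet the supports of at most two summands, so $h_\omega$ also has uniformly bounded norm.

Let $m_i$ be the midpoint of $[a_i,b_i]$, and let $\eta>0$ be a small constant. Define the layers as follows.
\begin{itemize}
\item For $i<i^*$, the first $r$ components of $\bm g_i$ are $m_{i+1}+\eta(z_t-m_i)$, $t\le r$. Together these layers apply a fixed invertible affine map $T$ to $(x_1,\dots,x_r)$.
\item The first component of $\bm g_{i^*}$ is $m_{i^*+1}+\eta'h_\omega(T^{-1}(z_1,\dots,z_r))$, where the constant $\eta'>0$ is small given $\eta$.
\item For $i>i^*$, the first component of $\bm g_i$ is $m_{i+1}+\eta\sign(z_1-m_i)|z_1-m_i|^{\beta_i\wedge1}$.
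\end{itemize}
All other components of $\bm g_i$ equal $m_{i+1}$. By Assumption \ref{as:lower}, these layers are admissible. With $z_0=m_{L_*+1}$ and a constant $c_1>0$, their composition is
\[
f_\omega(\bm x)=z_0+c_1\big(\sign(h_\omega)|h_\omega|^B\big)(x_1,\dots,x_r).
\]
On the $j$th cube it equals $z_0+c_1\omega_j\ell_j^{\beta^*}\sign(\zeta)|\zeta|^B$, and $\sign(\zeta)|\zeta|^B$ takes every value in $[-1,1]$.

Put $c_2=1\wedge c_12^{-\beta^*}$, so that $c_2\|\phi_j\|_\infty\le c_1\ell_j^{\beta^*}$. For each $i$ in the support of $\phi_j$, we can thus choose $\bm x_i$, with its first $r$ coordinates in the $j$th cube, such that $f_\omega(\bm x_i)=z_0+c_2\omega_j\phi_j(i)$ for all $\omega$. Set $\bm x_i=\bm0$ at the remaining sites. Lemma \ref{lem:assouad} applies to the vectors $c_2\phi_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) For $\cF_k$ and $\delta=k^{-\alpha}$, we have $H\lesssim\sqrt k(\sqrt k+\log k)\lesssim k$, and hence $\Lambda(H)\lesssim\Lambda(k)$. Combine Theorem \ref{thm:oracle} with Lemma \ref{lem:approx}.

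(ii) If $\lambda_1>n$, then $\varrho_n=1$ and the loss is at most $4F^2$. Otherwise, let $j^*$ be the largest $j\in\{0,\dots,J\}$ with $\Lambda(2^j)/n\le2^{-2\alpha j}$. Put $B_j=A2^{-\alpha j}$. Lemmas \ref{lem:path} and \ref{lem:approx} give
\[
\|\widehat f_{2^j}-f_0\|_n\le3B_j+2U_j,\qquad\E U_j^4\lesssim B_{j^*}^4\qquad(j\le j^*).
\]
Let $T$ be the first $j\le j^*$ with $U_j>B_j$, and let $T=j^*+1$ if there is none.

If $T\ge1$, the fits with $j<T$ have errors at most $5B_j$. Then $T-1$ passes the test in \eqref{eq:rule}, so $\widehat\jmath\ge T-1$. Comparison with $\widehat f_{2^{T-1}}$ gives $\|\fad-f_0\|_n\le15B_{T-1}$. If $T=0$, the error is at most $2F$. In both cases it is $\lesssim B_T$. By Markov's inequality,
\[
\E B_T^2\le B_{j^*+1}^2+\sum_{j\le j^*}B_j^{-2}\,\E U_j^4\lesssim B_{j^*}^2 .
\]
If $j^*<J$, then \eqref{eq:rholower} with $k=2^{j^*+1}$ gives $B_{j^*}^2\lesssim\varrho_n$. If $j^*=J$, then $B_{j^*}^2\lesssim n^{-2\alpha}\le n^{-\theta}\lesssim\varrho_n$.

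(iii) The upper bound follows from (ii). For the lower bound we may choose the eigenvectors of $\Sigma$. If $\lambda_1>n$, take the leading eigenvector proportional to $\bm1$ and apply Lemma \ref{lem:embed} with $\phi_1=\bm1$.

Otherwise, let $k$ be the largest integer in $[1,n]$ with $\Lambda(k)/n\le k^{-2\alpha}$. Then $\varrho_n\le4\Lambda(k)/n$. Indeed, if $k<n$, maximality gives $\varrho_n\le2\Lambda(k+1)/n\le4\Lambda(k)/n$. If $k=n$, let the index in the definition of $\varrho_n$ tend to infinity.

Put $t_j=\lambda_j/n$. By concavity,
\[
\sum_{j\le k}t_j^{1/\mu}\le k^{2\alpha/\mu}\{\Lambda(k)/n\}^{1/\mu}\le1.
\]
For $j\le k'=\lceil k/2\rceil$, let $m_j=1\vee\lfloor nt_j^{1/\mu}/2\rfloor$. Then $m_j\ge nt_j^{1/\mu}/4$ and $\sum_{j\le k'}m_j\le\lceil n/2\rceil+\lfloor n/2\rfloor=n$. Choose disjoint index sets $I_j$ of sizes $m_j$. Take $m_j^{-1/2}\bm1_{I_j}$ as the eigenvector for $\lambda_j$, $j\le k'$, and complete these vectors to an orthonormal basis. The vectors $\phi_j=(\lambda_j/m_j)^{1/2}\bm1_{I_j}$ satisfy
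\[
\phi_j^\top\Sigma^{-1}\phi_j=1,\qquad\|\phi_j\|_\infty^{1/\alpha}\le2^{1/\alpha}t_j^{1/\mu},\qquad\|\phi_j\|_n^2=t_j .
\]
Lemma \ref{lem:embed} gives a lower bound of order $\Lambda(k')/n\ge\Lambda(k)/(2n)\ge\varrho_n/8$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:trace}]
Bound \eqref{eq:trace} is trivial if $T_n>1$. Otherwise, the Cauchy--Schwarz inequality gives $\Lambda(k)/n\le\sigma^2k/n+(kT_n)^{1/2}$. Take $k=\lceil n^{1/\mu}\wedge T_n^{-1/(4\alpha+1)}\rceil$ in the definition of $\varrho_n$ and use Theorem \ref{thm:main}(ii).

For sharpness, fix $T\in(0,1]$ and let $k=\lceil T^{-1/(4\alpha+1)}\rceil$. If $k>n$, the first term of \eqref{eq:trace} dominates, and $\varrho_n\gtrsim n^{-\theta}$ for every spectrum. If $k\le n$, give $\Gamma_n$ exactly $k$ nonzero eigenvalues, each equal to $n(T/k)^{1/2}$. Then $T_n=T$, and \eqref{eq:rholower} also gives $\varrho_n\gtrsim T^{2\alpha/(4\alpha+1)}$. In both cases apply Theorem \ref{thm:main}(iii).

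Finally, $T_n\to0$ implies consistency by \eqref{eq:trace}. Conversely, suppose that the diagonal entries of $\Gamma_n$ are at most $C$. Let $v$ be a leading unit eigenvector of $\Sigma$, and put $\phi=\lambda_1^{1/2}v$. Since $\phi\phi^\top\preceq\Sigma$, we have $\|\phi\|_\infty^2\le C+\sigma^2$. Also $\phi^\top\Sigma^{-1}\phi=1$. Lemma \ref{lem:embed} and $\tr(\Gamma_n^2)\le Cn\lambda_1$ give $\cR_n(\Gamma_n)\ge c\lambda_1/n\ge cT_n/C$, with $c>0$ independent of $n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sites}}

Let $M$ be the Mat\'ern kernel with spectral density $\psi_0(\xi)=(1+|\xi|^2)^{-\nu-q/2}$. It is continuous and positive, and it decays exponentially. Assumption \ref{as:field} gives
\begin{equation}\label{eq:scales}
\psi(\xi)\asymp\sum_{l\in\cL}w_l2^{lq}\psi_0(2^l\xi).
\end{equation}
This is immediate for $\kappa=q$. For $\kappa<q$, up to constants, the terms grow geometrically while $2^l|\xi|\le1$ and decay geometrically afterwards. The sum is thus of order $|\xi|^{\kappa-q}$ for $|\xi|\le1$ and $|\xi|^{-q-2\nu}$ for $|\xi|\ge1$, as required. With $M_l=[M(2^{-l}(\bm s_i-\bm s_{i'}))]_{i,i'}$, it follows that
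\begin{equation}\label{eq:loewner}
c\sum_{l\in\cL}w_lM_l\preceq\Gamma_n\preceq C\sum_{l\in\cL}w_lM_l .
\end{equation}

For an index set $S$, write $G[S]$ for the corresponding principal submatrix of $G$. Let $N_l(k,S)$ be the largest number of sites of $S$ that can be covered by $k$ cubes of level $l$.

\begin{lemma}\label{lem:count}
For all $S$ and $k\ge1$, $\Lambda(k;\Sigma[S])\lesssim\sum_{l\in\cL}w_lN_l(k,S)$.
\end{lemma}

\begin{proof}
Fix $l$ and write $N=N_l(k,S)$. Let $S'\subset S$ index the sites in $k$ cubes that attain $N$. Positive semidefiniteness gives
\[
M_l[S]\preceq2\big(M_l[S']\oplus M_l[S\setminus S']\big).
\]
The first block has trace $M(0)N$. Each remaining cube contains at most $N/k$ sites of $S$. By the exponential decay of $M$, the row sums of the second block, and hence its eigenvalues, are at most $CN/k$. Therefore $\Lambda(k;M_l[S])\lesssim N$. Sum over $l$ using \eqref{eq:loewner}. The white noise adds $\sigma^2(k\wedge|S|)\le\sigma^2N_0(k,S)$.
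\end{proof}

Fix $\chi\in C_c^\infty((-1,2)^q)$ with $0\le\chi\le1$ and $\chi=1$ on $[0,1]^q$. Divide the cubes of level $l$ into $3^q$ classes according to their index $\bm z$ modulo $3$. For a finite set $G$ of cubes from one class, define $\chi_G\in\R^n$ by
\[
\chi_G(i)=\sum_{\bm z\in G}\chi(2^{-l}\bm s_i-\bm z).
\]
Its entries lie in $[0,1]$ and equal $1$ at the sites in the cubes of $G$. Disjoint subsets of one class give vectors with disjoint supports.

\begin{lemma}\label{lem:info}
For $l\in\cL$ and $G$ as above, $\chi_G^\top\Sigma^{-1}\chi_G\lesssim|G|/w_l$.
\end{lemma}

\begin{proof}
Write $h(\bm s)=\sum_{\bm z\in G}\chi(\bm s-\bm z)=\int e^{\mathrm i\xi^\top\bm s}\widetilde h(\xi)\,d\xi$. For $v\in\R^n$, the Cauchy--Schwarz inequality gives
\[
(v^\top\chi_G)^2=\Big|\int\sum_iv_ie^{\mathrm i\xi^\top2^{-l}\bm s_i}\,\widetilde h(\xi)\,d\xi\Big|^2\le(v^\top M_lv)\int\frac{|\widetilde h|^2}{\psi_0}.
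\]
The last integral is at most a constant times the squared Sobolev norm of $h$ of the integer order $\lceil\nu+q/2\rceil$. This squared norm is $O(|G|)$, because the translates of $\chi$ have disjoint supports. By \eqref{eq:loewner}, $v^\top M_lv\lesssim v^\top\Sigma v/w_l$. Take $v=\Sigma^{-1}\chi_G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sites}]
\emph{Upper bound.} Put $t_m=2^{-2\alpha m}$. Theorem \ref{thm:main}(i), applied to each stratum, and Lemma \ref{lem:count} give
\begin{equation}\label{eq:stratarisk}
n\,\E\|\widetilde y-f_0\|_n^2\lesssim\sum_mt_m|S_m|+\sum_m\sum_{l\in\cL}w_lN_l(2^m,S_m).
\end{equation}
By \eqref{eq:strata},
\[
\sum_mt_m|S_m|\lesssim\sum_i\epsilon_i\le\sum_i\sum_{l\in\cL}u_{l,j_l(i)}=n\Psi_n .
\]
For each $m$, the levels with $w_l\le t_m$ contribute $O(t_m|S_m|)$ to the double sum in \eqref{eq:stratarisk}, because $w_l$ is geometric and $N_l(2^m,S_m)\le|S_m|$.

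Now let $w_l>t_m$, and put $J_{l,m}=w_l2^{\mu m}=2^mw_l/t_m>1$. Each $i\in S_m$ has $u_{l,j_l(i)}\le t_m<w_l$. Hence $(w_l/j_l(i))^\theta\le t_m$, that is, $j_l(i)\ge J_{l,m}$. Every level-$l$ cube that meets $S_m$ therefore contains at most $n_{l,\lceil J_{l,m}\rceil}$ sites, and
\[
w_lN_l(2^m,S_m)\le t_mJ_{l,m}\,n_{l,\lceil J_{l,m}\rceil}\le4\sum_{J_{l,m}/2<j\le J_{l,m}}n_{l,j}u_{l,j}.
\]
For the last step, note that the sum has at least $J_{l,m}/4$ terms, each with $u_{l,j}\ge t_m$ and $n_{l,j}\ge n_{l,\lceil J_{l,m}\rceil}$. For fixed $l$ the ranges of summation are disjoint as $m$ varies, since $2^\mu>2$. These terms thus contribute at most $4n\Psi_n$ in total, and $\E\|\widetilde y-f_0\|_n^2\lesssim\Psi_n$.

Let $f\in\cF_n$ be given by Lemma \ref{lem:approx}. By definition, $\|\fst-\widetilde y\|_n\le\|f-\widetilde y\|_n+n^{-\alpha}$. Hence
\[
\|\fst-f_0\|_n\le2\|\widetilde y-f_0\|_n+(A+1)n^{-\alpha}.
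\]
The terms with $l=0$ show that $\Psi_n\ge n^{-\theta}\ge n^{-2\alpha}$. Thus $R_n(\fst,f_0)\lesssim\Psi_n$.

\emph{Lower bound.} Fix $l\in\cL$ and $j$ with $n_{l,j}>0$, and write $u=u_{l,j}$, so that $u\le w_l\le1$. Among the $j$ most populated cubes of level $l$, keep those in a class that contains at least $3^{-q}j$ of them. Divide these into groups of $\lceil w_l/u\rceil$ cubes, the last group possibly being smaller. Since $u\le(w_l/j)^\theta$ and $1/\theta=1+1/(2\alpha)$, the number of groups is at most
\[
1+ju/w_l\le2u^{-1/(2\alpha)}.
\]
For each group $G$, put $\phi_G=u^{1/2}\chi_G$. Then $\sum_G\|\phi_G\|_\infty^{1/\alpha}\le2$, and $\phi_G^\top\Sigma^{-1}\phi_G\lesssim1$ by Lemma \ref{lem:info}. Moreover, $\sum_G\|\phi_G\|_n^2\ge3^{-q}j\,n_{l,j}u/n$. Lemma \ref{lem:embed} gives $\cR_n(\Gamma_n)\gtrsim\Psi_n^-$.

\emph{Comparison of the bounds.} Since $n_{l,j}u_{l,j}/n\le\Psi_n^-/j$, each level contributes at most $\Psi_n^-\log(en)$ to $\Psi_n$. It also contributes at most $w_l$, so the levels $l>\kappa^{-1}\log_2n$ contribute $O(1/n)$ in total. As $\Psi_n^-\ge n_{0,1}/n\ge1/n$, we obtain $\Psi_n\lesssim\Psi_n^-\log^2(en)$.
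\end{proof}

\subsection{Proof of Theorem \ref{thm:matern}}

Only the level $l=0$ occurs. Write $n_j=n_{0,j}$, so that $n\Psi_n=\sum_jn_jj^{-\theta}$. We first show that
\begin{equation}\label{eq:schatten}
\Lambda(k)\asymp\sum_{j\le k}n_j,\qquad\tr(\Gamma_n^\mu)\asymp\sum_jn_j^\mu .
\end{equation}
The first upper bound is Lemma \ref{lem:count}. It shows that the eigenvalues of $\Gamma_n$ are weakly majorized by $(Cn_j)_j$, which gives the second upper bound. For the lower bounds, let $v_j$ be the indicator of the sites in the $j$th cube, divided by $n_j^{1/2}$. These vectors are orthonormal, and $v_j^\top\Gamma_nv_j\gtrsim n_j$ by \eqref{eq:loewner} and the positivity of $M$. Now use Ky Fan's principle and Jensen's inequality $(v_j^\top\Gamma_nv_j)^\mu\le v_j^\top\Gamma_n^\mu v_j$.

\begin{proof}[Proof of Theorem \ref{thm:matern}(i)]
Since $1/\mu+\theta=1$, H\"older's inequality gives $n\Psi_n\le(\sum_jn_j^\mu)^{1/\mu}\{\log(en)\}^\theta$. Together with \eqref{eq:schatten} and Theorem \ref{thm:sites}, this proves the upper bounds.

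For the lower bound, choose a class modulo $3$ that carries at least a fraction $3^{-q}$ of $\sum_jn_j^\mu$. Let $m_1\ge\dots\ge m_D>0$ be the counts in its nonempty cubes. Put $W=(\sum_jm_j^\mu)^{1/\mu}$ and $t_j=m_j/W\le1$. It suffices to show that $\cR_n(\Gamma_n)\gtrsim W/n$. If $t_1\ge1/4$, apply Lemmas \ref{lem:embed} and \ref{lem:info} to the vector $\chi_G$, with $G$ consisting of the first cube.

Suppose that $t_1<1/4$. Set $j_1=1$ and, as long as $j_h\le D$, set $j_{h+1}=j_h+\lceil t_{j_h}^{-2\alpha}\rceil$. Let $G_h$ consist of the cubes with $j_h\le j<j_{h+1}$ and $j\le D$. Then
\[
1=\sum_h\sum_{j\in G_h}t_j^\mu\le2\sum_ht_{j_h}.
\]
Let $K$ be the first index with $\sum_{h\le K}t_{j_h}\ge1/2$. For $h<K$ we have $|G_h|=\lceil t_{j_h}^{-2\alpha}\rceil$; put $\phi_h=|G_h|^{-1/2}\chi_{G_h}$. Lemma \ref{lem:info} gives $\phi_h^\top\Sigma^{-1}\phi_h\lesssim1$. Furthermore,
\[
\sum_{h<K}\|\phi_h\|_\infty^{1/\alpha}\le\sum_{h<K}t_{j_h}<\frac12,\qquad
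\sum_{h<K}\|\phi_h\|_n^2\ge\frac Wn\sum_{h<K}t_{j_{h+1}}\ge\frac Wn\Big(\frac12-t_1\Big)\ge\frac W{4n}.
\]
Lemma \ref{lem:embed} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:matern}(ii)]
Only the lower bound remains. For this class, a linear combination of several components can isolate a single interpolating wavelet coefficient. This allows us to use all resolution levels at once, without the height constraint of Lemma \ref{lem:embed}.

There is a compactly supported $\varphi\in C^{\lceil\alpha\rceil}(\R)$ with $\varphi(0)=1$, $\varphi(i)=0$ for all other integers $i$, and $\varphi(t)=\sum_{i\in\Z}\varphi(i/2)\varphi(2t-i)$ \citep{DD,Donoho}. The autocorrelation of a sufficiently smooth Daubechies scaling function is an example. For binary $\omega_{m,j}$, indexed by finitely many levels $m\ge0$ and by $0\le j<2^m$, put
\[
h_\omega(t)=\sum_{m,j}\omega_{m,j}2^{-\alpha m}\varphi(2^{m+1}t-2j-1).
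\]
The supports at each level have bounded overlap. With $a=\lfloor\alpha\rfloor<\alpha$, the derivatives of $h_\omega$ up to order $a$ are therefore uniformly bounded, and
\[
|h_\omega^{(a)}(t)-h_\omega^{(a)}(t')|\lesssim\sum_{m\ge0}2^{-m(\alpha-a)}\min\{1,2^m|t-t'|\}\lesssim|t-t'|^{\alpha-a}.
\]

Let $I=\{i\in\Z:\varphi(1/2-i)\ne0\}$. We claim that
\begin{equation}\label{eq:coefficient}
h_\omega\Big(\frac{j+1/2}{2^m}\Big)-\sum_{i\in I}\varphi(1/2-i)\,h_\omega\Big(\frac{j+i}{2^m}\Big)=\omega_{m,j}2^{-\alpha m}.
\end{equation}
By the refinement equation, the terms of level below $m$ lie in the span of the functions $\varphi(2^m\cdot-i)$. Every $g$ in this span satisfies $g(t)=\sum_ig(i/2^m)\varphi(2^mt-i)$, so these terms cancel in \eqref{eq:coefficient}. The terms of level above $m$ vanish on $2^{-m-1}\Z$. The terms of level $m$ vanish on $2^{-m}\Z$, and their sum at $(j+1/2)/2^m$ is $\omega_{m,j}2^{-\alpha m}$. This proves the claim.

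All arguments in \eqref{eq:coefficient} lie in a fixed bounded interval. Let $T$ map $[0,1]$ affinely onto it. Take $d_0=|I|+2$, and assign to the elements $i\in I$ distinct coordinates $x_{[i]}$ other than $x_1$ and $x_2$. Let $z_0$ be the midpoint of $[a_2,b_2]$. For every small enough constant $c>0$, the functions
\[
f_\omega(\bm x)=z_0+c\,x_1\Big\{h_\omega(Tx_2)-\sum_{i\in I}\varphi(1/2-i)\,h_\omega(Tx_{[i]})\Big\}
\]
belong to $\CS$. Indeed, the inner components are small multiples of $x_1$ and of $h_\omega\circ T$, shifted to the midpoint of $[a_1,b_1]$, and the link is a quadratic polynomial.

Choose a class modulo $3$ that carries at least a fraction $3^{-q}$ of $\sum_jn_jj^{-\theta}$, and let $n'_1\ge n'_2\ge\cdots$ be its counts. Ranking within the class can only lower the rank of a cube, so $\sum_rn'_rr^{-\theta}\ge3^{-q}n\Psi_n$. Go through its nonempty cubes in order. For $m=0,1,\dots$, form $2^m$ groups $G_{m,j}$ of $\lceil2^{2\alpha m}\rceil$ cubes each, until the cubes are exhausted; at the last level, groups may be incomplete or empty. Put $\phi_{m,j}=c2^{-\alpha m}\chi_{G_{m,j}}$. For small $c$, Lemma \ref{lem:info} gives $\phi_{m,j}^\top\Sigma^{-1}\phi_{m,j}\le1$.

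At a site in the support of $\phi_{m,j}$, let $x_1$ be the corresponding entry of $\chi_{G_{m,j}}$, and choose the other coordinates to produce the arguments in \eqref{eq:coefficient}. At all other sites let $x_1=0$. Then $f_\omega$ has value vector $z_0\bm1+\sum_{m,j}\omega_{m,j}\phi_{m,j}$.

A cube used at level $m$ has rank $r\ge2^{\mu(m-1)}$, so $2^{-2\alpha m}\ge2^{-2\alpha}r^{-\theta}$. Lemma \ref{lem:assouad} now gives
\[
\cR_n(\Gamma_n)\ge\frac18\sum_{m,j}\|\phi_{m,j}\|_n^2\gtrsim\frac1n\sum_rn'_rr^{-\theta}\gtrsim\Psi_n .\qedhere
\]
\end{proof}

\subsection{Proofs for Examples \ref{ex:regular} and \ref{ex:cluster}}\label{app:examples}

In Example \ref{ex:regular}, Lemma \ref{lem:count} gives, for $1\le k\le V$,
\[
\frac{\Lambda(k)}n\lesssim\sum_{l\in\cL}2^{-\kappa l}\min\{1,k2^{lq}/V\}\lesssim(k/V)^b .
\]
Let $k_*=V^{b/(2\alpha+b)}$, so that $1\le k_*\le V$ and $(k_*/V)^b=k_*^{-2\alpha}$. Taking $k=\lceil k_*\rceil$ yields $\cR_n(\Gamma_n)\lesssim\varrho_n\lesssim k_*^{-2\alpha}$.

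For the lower bound we use Theorem \ref{thm:sites}. If $\kappa=q$, take $l=0$ and $j=V$, which gives $\Psi_n^-\gtrsim V^{-\theta}=k_*^{-2\alpha}$. If $\kappa<q$, choose $l$ with $2^l\le(V/k_*)^{1/q}<2^{l+1}$. The domain contains $j=\lfloor D2^{-l}\rfloor^q\asymp k_*$ whole cubes of level $l$, so $j\,n_{l,j}\gtrsim n$. Both $w_l$ and $(w_l/j)^\theta$ are of order $k_*^{-2\alpha}$. Hence again $\Psi_n^-\gtrsim k_*^{-2\alpha}$.

In Example \ref{ex:cluster}, $n\Psi_n\lesssim K^{2-\theta}+n^{1-\theta}\asymp n^{1-\theta}$. The matching lower bound follows from Theorem \ref{thm:matern}(i) and \eqref{eq:schatten}, because $\sum_jn_j^\mu\ge n$. Finally, \eqref{eq:schatten} gives $\Lambda(K)/n\asymp K^2/n\asymp K^{-2\alpha}$, and \eqref{eq:rholower} yields $\varrho_n\gtrsim K^{-2\alpha}\asymp n^{-2\alpha/(2\alpha+2)}$. \qed

\end{document}
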